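# Equivalence and Inclusion of Even Equal Matrix Grammars with Different Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

An equal matrix grammar is $t$-even if its components grow in a fixed ratio $t$. For a single ratio, such grammars reduce to finite automata. We compare grammars of two ratios $t$ and $s$, of arbitrary orders. We show that two inequivalent unambiguous grammars of size at most $d$ differ on a string of length $d^{O(1)}\operatorname{lcm}(t)$. Here $\operatorname{lcm}(t)$ is the least common multiple of the entries of $t$, and the exponent does not depend on the orders. Their equivalence is decidable in time polynomial in $d$ and $\operatorname{lcm}(t)$, and so in polynomial time when they are given by complete control automata. We also show that, over two or more letters, inclusion is decidable for $t$ and $s$ exactly when two piecewise linear rotations of the circle commute. These pairs of ratios are listed explicitly.

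## 1 Introduction

Takada [14] showed that the equal matrix grammars of Siromoney [13] can be learned like regular sets once their components are known to grow in a given ratio $t$. All such grammars arise from one unambiguous universal grammar through regular control sets, so they can also be compared like finite automata. The language, however, does not determine the ratio. For example, the set of strings $ww$ with $|w|$ a positive multiple of 3 is even for both $(1,2,1,2)$ and $(2,1,2,1)$. We ask whether grammars of different ratios can be compared, and whether one universal grammar can serve two ratios.

The closest earlier results are of three kinds. Semenov [12] proved that a language which is linear at two different rates, in the sense of Amar and Putzolu [1], is regular. Equivalence of unambiguous multitape automata is decidable [9, 15], but there both machines receive the same division of the input into tapes, whereas our grammars divide a string at different, unmarked places. Finally, two branching programs that read their inputs in different orders can be compared in polynomial time [7, 8], but only for one input length at a time.

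We first prove a gap theorem for a single grammar. From it we derive a bound on the shortest string distinguishing two unambiguous even grammars, and an equivalence test. Both are polynomial in the sizes and in $\operatorname{lcm}(t)$, with exponents independent of the orders (Theorems 4.4 and 4.5). We then determine all pairs of ratios for which inclusion is decidable. They are also the pairs that share an unambiguous primitive grammar on their common string lengths (Theorem 5.5). The results are applied to learning with queries.

## 2 Preliminaries

Let $\Sigma$ be a linearly ordered alphabet with at least two letters. A *ratio* is a tuple $t=(t_1,\dots,t_k)$ of positive integers. We write $|t|$ for the sum of its entries and $\operatorname{lcm}(t)$ for their least common multiple.

An *equal matrix grammar* (EMG) of order $k$ has disjoint sets $N_1,\dots,N_k$ of nonterminals and matrix rules
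$$[S\to u_1A_1\cdots u_kA_k],\quad [A_1\to u_1B_1,\dots,A_k\to u_kB_k],\quad [A_1\to u_1,\dots,A_k\to u_k],$$
where $A_i,B_i\in N_i$ and $u_i\in\Sigma^*$. The parts of a matrix rule are applied simultaneously. The grammar is *unambiguous* if no string has two derivations, and *minimal* if each $N_i$ is a singleton. A minimal EMG is *primitive* for a language $L$ if $L$ consists of the strings derived by some regular set of rule sequences, called a *control set*. In that case $L$ is generated by an EMG [14, Theorem 3.4].

An EMG is *$t$-even* if its start rules contain no terminals and, in every other rule, $(|u_1|,\dots,|u_k|)$ is a positive integer multiple of $t$. Its language is then also called $t$-even. Its *size* is $|t|$ plus the total length of its rules.

A *$t$-column* is an element of $\Gamma=\Sigma^{t_1}\times\dots\times\Sigma^{t_k}$. A string $w$ of length $n|t|$ factors as $w_1\cdots w_k$ with $|w_i|=nt_i$. Cut each $w_i$ into $n$ equal pieces. The $j$th pieces form the $j$th column of a string $\operatorname{col}_t(w)\in\Gamma^n$.

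By [14, Section 5], a set of nonempty strings with lengths divisible by $|t|$ is $t$-even if and only if its column strings form a regular set. The *universal* $t$-even grammar is the minimal one with a continuing rule and a terminating rule for each column. It is unambiguous and primitive for every $t$-even language.

We identify position $j$ of a string of length $N$ with the point $j/N\in(0,1]$. The *$t$-cuts* are the points $(t_1+\dots+t_i)/|t|$ for $0\le i\le k$. The *$t$-blocks* are the intervals $(a,b]$ between consecutive cuts, and $t_I$ is the entry of $t$ belonging to the block $I$. Let $\tau_t$ map each block increasingly and affinely onto $(0,1]$. The $j$th of $n$ columns then consists of the positions where $\tau_t\in((j-1)/n,j/n]$.

Let $\Omega_t$ be the set of all $t$-blocks. For $H\subseteq\Omega_t$ and $Y\subseteq(0,1]$, let $H[Y]$ be the set of points $x\in\bigcup H$ with $\tau_t(x)\in Y$.

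**Definition** A *$t$-even series* over a field $F$ is a function $f:\Sigma^*\to F$ with
$$f(w)=\alpha A(\operatorname{col}_t(w))\beta$$
when $|t|$ divides $|w|$, and $f(w)=0$ otherwise. Here $\alpha$ is a row vector, $\beta$ is a column vector, and $A$ is a morphism from $\Gamma^*$ to square matrices. The series has *size at most $d$* if the dimension, $|t|$, and the number of $\gamma\in\Gamma$ with $A(\gamma)\ne0$ are all at most $d$.

We assume $d\ge4$ and pad the dimension to $d$. The number of derivations in a $t$-even grammar is a $t$-even series of linear size. Its states are the tuples of nonterminals occurring in the rules, a final state, and intermediate states that split long rules into columns.

Let $U$ be the span of the vectors $\alpha A(x)$ with $|x|\ge d$, and $W$ the span of the vectors $A(x)\beta$ with $|x|\ge d$. The next lemma is the usual dimension argument [11].

**Lemma 2.1** *(a) We have $U=\sum_{\gamma}UA(\gamma)$. For every $i\ge d$, the space $U$ is spanned by the $\alpha A(x)$ with $i\le|x|<i+d$. The symmetric statements hold for $W$.*

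*(b) Let $\Phi$ be a bilinear form on $d\times d$ matrices, and let $k_1,k_2\ge0$. If $\Phi(A(z_1),A(z_2))\ne0$ for strings of lengths $k_1d^4$ and $k_2d^4$, then the same holds for strings of lengths $k_1j$ and $k_2j$, for some $j<d^4$.*

*Proof.* (a) The spans over $|x|\ge i$ decrease with $i$. The spans over $i\le|x|\le i+j$ increase with $j$. Either chain is constant once two consecutive terms agree, and the dimension is at most $d$.

(b) The tensors $A(z_1)\otimes A(z_2)$ with lengths $k_1j,k_2j$ are the products of $j$ elements of a fixed subset of an algebra of dimension $d^4$. The products of fewer than $d^4$ elements span all products. □

**Lemma 2.2** *(a) Suppose that $|x|>2D$ and that $x$ has at most $D$ distinct factors of length $|x|-D$. Then $x$ without its first $D$ and last $D$ letters has a period at most $D$.*

*(b) If two factors of a string have periods $p$ and $q$ and overlap in at least $p+q$ letters, then their union has period $\gcd(p,q)$.*

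*Proof.* For (a), two of the factors at offsets $0,\dots,D$ coincide. For (b), the overlap has period $\gcd(p,q)$ by the theorem of Fine and Wilf [6], and it contains a full period of each factor. □

For $X\subseteq(0,1]$, consider the matrix of values of $f$ on strings of length $N$, with rows indexed by the fillings of the positions in $X$ and columns by the fillings of the other positions. Let $\operatorname{rk}_N(f,X)$ be its rank. It is unchanged when $X$ is replaced by its complement. The following inequality appears, over the complex numbers, in [4].

**Lemma 2.3** $\operatorname{rk}_N(f,X\cap Y)\le\operatorname{rk}_N(f,X)\operatorname{rk}_N(f,Y)$.

*Proof.* Let $x_1,\dots,x_4$ fill $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and the remainder. Every $f(\cdot,\cdot,x_3,x_4)$ is a combination of $\operatorname{rk}_N(f,X)$ fixed functions $f(\cdot,\cdot,x_3^i,x_4^i)$. Every $f(\cdot,x_2,\cdot,x_4)$ is a combination of $\operatorname{rk}_N(f,Y)$ fixed functions $f(\cdot,x_2^j,\cdot,x_4^j)$. Applying these facts in turn, every $f(\cdot,x_2,x_3,x_4)$ is a combination of the functions $f(\cdot,x_2^j,x_3^i,x_4^j)$. □

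Changing $X$ inside one column multiplies the rank by at most $d$, since we may split $f$ according to the at most $d$ relevant values of that column. A union of consecutive columns has rank at most $d^2$. Hence, for every interval $Y$,
$$\operatorname{rk}_N(f,\Omega_t[Y])\le d^4.\tag{1}$$

## 3 Gap Theorem

In this section we fix a $t$-even series $f$ of size at most $d$. We show that a set of blocks is tied to the other blocks either unboundedly or within a bound polynomial in $d$.

For $H\subseteq\Omega_t$, the *$H$-part* of a column is the tuple of its components in $H$. Let $\Gamma_H$ be the set of these tuples. We write $A(x,y)$ for the matrix of the column string with $H$-part $x$ and $H^c$-part $y$, and extend this notation linearly.

**Definition** A *relation on $H$ of degree $m$* is a linear combination $P$ of strings in $\Gamma_H^m$ such that $UA(P,y)W=0$ for all $y\in\Gamma_{H^c}^m$. Let $\rho_H(m)$ be the codimension of the space of these relations. The set $H$ is *detachable* if $\rho_H$ is bounded.

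By Lemma 2.1(a), the relations on $H$ span a two-sided ideal. Also $\rho_{\Omega_t}\le d^2$.

Call a column of a string *inner* if it is not among the first $d$ or the last $d$. Then $f$ vanishes whenever a relation is written into the $H$-part of consecutive inner columns. Let $R_H(i,m,j)$ be the rank of $f$ for the $H$-part of $m$ columns that are preceded by $i$ columns and followed by $j$ columns. For $i,j\ge d$, Lemma 2.1(a) gives
$$R_H(i,m,j)\le\rho_H(m)\le d^2\max\{R_H(i',m,j'): i\le i'<i+d,\ j\le j'<j+d\}.\tag{2}$$

**Lemma 3.1** *The detachable sets are closed under complement, intersection and union.*

*Proof.* If $H$ is detachable, the first inequality of (2) bounds $\operatorname{rk}_N(f,\bigcup H)$ independently of $N$, because the $2d$ outer columns contribute a factor of at most $d^{2d}$. Conversely, if this rank is bounded, then so is $R_H$, by (1) and Lemma 2.3, and so is $\rho_H$, by (2). The sets of bounded rank are closed under complement and, by Lemma 2.3, under intersection. □

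Order $\Gamma_H^m$ by writing the components one after another, from the leftmost block to the rightmost, and comparing lexicographically. This order is preserved when columns are added on either side.

A string is *normal* if it is not the greatest string occurring in a nonzero relation. The normal strings of length $m$ form a basis modulo the relations, so there are $\rho_H(m)$ of them. Every factor of a normal string is normal. This use of normal strings comes from Bergman's gap theorem for the growth of algebras [10].

**Lemma 3.2** *If $H$ is detachable, then $\rho_H(m)\le d^4$ for all $m$.*

*Proof.* By Lemma 3.1, $\rho_{H^c}\le E$ for some integer $E\ge1$. Let $B_r$ be the space of combinations of strings in $\Gamma_{H^c}^r$, modulo the relations on $H^c$.

We first show that a long repetition of a nonempty string $v$ can be prolonged. The $E+2$ subspaces $v^jB_{(E+1-j)|v|}$, for $0\le j\le E+1$, form a decreasing chain in a space of dimension at most $E$. So two consecutive ones agree. Multiplying on both sides gives $v^EB_r=v^{E+1}B_{r-|v|}$ for all $r\ge(E+1)|v|$. By iteration, for every $e\ge E$ and all sufficiently large $r$,
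$$v^EB_r=v^eB_{r-(e-E)|v|}.\tag{3}$$

Let $\ell=(E+2)d^2$, and let $z_1,\dots,z_p$ be the normal strings on $\Omega_t$ of length $\ell$. Then $p\le d^2$. By Lemma 2.2(a) with $D=d^2$, the $H^c$-part of $z_i$ has the form $u_iv_i^Eu_i'$ with $v_i$ nonempty. Let $y_i$ be the factor of $u_iv_iv_iv_i\cdots$ at places $\ell+1,\dots,\ell+m$.

Suppose that a combination $P$ of strings in $\Gamma_H^m$ satisfies $UA(P,y_i)W=0$ for $i=1,\dots,p$. This amounts to at most $d^4$ linear conditions, so it suffices to show that $P$ is a relation.

By Lemma 2.1(a) and the spanning property of normal strings, we need only show
$$UA(z_i)A(P,y)A(z')W=0$$
for all $i$, all $y$, and all $z'$ of some large length. The $H^c$-part of this product begins with $u_iv_i^E$. By (3), we may replace it by a combination of strings beginning with $u_iv_i^e$, where $|u_iv_i^e|\ge\ell+m$, while keeping the $H$-part. In each resulting term, $P$ stands opposite $y_i$. Hence each term vanishes. □

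A factor-closed set with at most $m$ strings of length $m$, for some $m\ge1$, has boundedly many strings of each length [3]. Applying this to the normal strings, we obtain the following theorem.

**Theorem 3.3** *For every $H\subseteq\Omega_t$, either $\rho_H(m)\le d^4$ for all $m$, or $\rho_H(m)>m$ for all $m\ge1$.*

In particular, if $H$ is detachable and $Y$ is an interval for which $H[Y]$ lies in the inner columns, then (2) gives
$$\operatorname{rk}_N(f,H[Y])\le d^6.\tag{4}$$
The extra factor $d^2$ accounts for two incomplete columns.

## 4 Equivalence of Grammars with Different Ratios

Let $f$ be $t$-even and $g$ be $s$-even, both of size at most $d$. Put $M=\operatorname{lcm}(|t|,|s|)\le d^2$. In Lemmas 4.1–4.3 we assume that **$f$ and $g$ agree on all strings of length at most $d^{25}$**. Detachability refers to $f$ for $t$-blocks and to $g$ for $s$-blocks.

An *atom* is a nonempty intersection $I\cap J$ of a $t$-block and an $s$-block. There are fewer than $2d$ atoms. Their endpoints are multiples of $1/M$, so their lengths are at least $d^{-2}$. On the atom $I\cap J$ we have $\tau_s=c\circ\tau_t$ for an affine function
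$$c(y)=\frac{|s|\,t_I\,y+e}{|t|\,s_J},\qquad e\in\mathbb Z,$$
which we call its *law*.

The image of the atom under $\tau_t$ is $Y_c=\{y\in(0,1]:c(y)\in(0,1]\}$, which depends only on $c$. Thus a block contains at most one atom with a given law. Let $K_c$ be the set of atoms with law $c$. For $K\subseteq K_c$, let $t(K)$ and $s(K)$ be the sets of $t$-blocks and $s$-blocks containing the atoms of $K$.

**Lemma 4.1** *The sets $t(K_c)$ and $s(K_c)$ are detachable. For $K\subseteq K_c$, the set $t(K)$ is detachable if and only if $s(K)$ is.*

*Proof.* For another law $c'$, the difference $c'-c$ is a nonzero affine function whose coefficients have a common denominator at most $d^3$. Hence $|c'-c|<d^{-8}$ holds on a set of length at most $2d^{-5}$. These sets have total length less than $4d^{-4}$, while $Y_c$ has length at least $d^{-2}$. So some $y_0$ in the middle third of $Y_c$ avoids all of them.

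Put $Y=(y_0,y_0+d^{-11}]$. All slopes are at most $d^2$, so $c'(Y)\cap c(Y)=\emptyset$ for every other law $c'$. Both $Y$ and $c(Y)$ lie in $[d^{-3},1-d^{-3}]$. For every subinterval $Y'$ of $Y$ we therefore have
$$t(K_c)[Y']=\Omega_t[Y']\cap\Omega_s[c(Y')],\qquad t(K)[Y']=s(K)[c(Y')].$$

Let $H=t(K_c)$, or let $H=t(K)$ with $s(K)$ detachable. For $d^6\le N\le d^{25}$ we obtain
$$\operatorname{rk}_N(f,H[Y'])\le d^8.$$
In the first case this follows from (1) and Lemma 2.3, and in the second from (4) applied to $g$. If $|s|$ does not divide $N$, the rank is zero.

Now apply (2) with $m=d^{10}$, $i=\lceil y_1d^{23}\rceil$ and $j=d^{23}-i-m$, where $y_1$ is the midpoint of $Y$. All strings involved have lengths between $d^{23}$ and $d^{25}$. The $m$ columns involved have $\tau_t$ within $2d^{-13}$ of $y_1$, and so inside $Y$. Hence $\rho_H(m)\le d^2\cdot d^8=m$, and $H$ is detachable by Theorem 3.3. The remaining assertions follow by exchanging $f$ and $g$. □

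**Definition** A *segment* is an interval $(a,b]$ between consecutive common cuts of $t$ and $s$. Two segments are *similar* if the increasing affine bijection between them carries $t$-blocks to $t$-blocks and $s$-blocks to $s$-blocks. The *bundle* of a block consists of all its images under such similarities.

Every cut inside a segment is straddled by a block of the other kind. So the blocks of a segment are connected by nonempty intersections.

**Example** For $t=(1,2,1,2)$ and $s=(2,1,2,1)$, the segments are the two halves of $(0,1]$, and they are similar. The first and third $t$-blocks form one bundle, and the second and fourth form another.

**Lemma 4.2** *Every bundle is detachable.*

*Proof.* Call two blocks of the same kind *inseparable* if no detachable set contains exactly one of them. By Lemma 3.1, the classes of this equivalence relation are detachable. It therefore suffices to show that inseparable blocks lie in the same bundle.

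Let $\varphi$ be the increasing affine map from the first block onto the second. Call a block *good* if its image under $\varphi$ is a block of the same kind that is inseparable from it.

Suppose that a good $t$-block $I$ meets an $s$-block $J$, and let $c$ be the law of $I\cap J$. The detachable set $t(K_c)$ contains $I$, so it contains $\varphi(I)$. Hence some atom $\varphi(I)\cap J'$ has law $c$. Since $\varphi$ preserves $\tau_t$ on $I$, it maps the first atom onto the second and preserves $\tau_s$ there. It follows that $\varphi(J)=J'$.

Suppose that a detachable set $H$ contains exactly one of $J$ and $J'$. Let $K$ consist of the atoms of $K_c$ lying in blocks of $H$. Then $s(K)=H\cap s(K_c)$ is detachable, and so is $t(K)$ by Lemma 4.1. But $t(K)$ contains exactly one of $I$ and $\varphi(I)$, a contradiction. Thus $J$ is good.

The same argument applies with $t$ and $s$ exchanged. By connectedness, all blocks in the segment of the original block are good. Therefore $\varphi$ maps this segment onto a similar segment. □

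Let $H_0$ consist of the first $t$-block of every segment. It is a union of bundles, so it is detachable.

We next show that $g$ obeys certain relations of $f$ at all lengths. For a fixed length, checking the dependencies of one program in another is the method of [8].

**Lemma 4.3** *Let $P$ be a relation of $f$ on $H$ of degree $m\le d^6$. Write $P$ into the $H$-part of $m$ consecutive inner $t$-columns of a string whose length is divisible by $M$. Then $g$ vanishes on the resulting combination in each of the following cases:*

*(a) $H$ is a bundle;*

*(b) $H=H_0$ and the columns are $d+1,\dots,d+m$.*

*Proof.* Call the positions occupied by $P$ the *window*. Take a counterexample of least length $N$. Since $f$ vanishes on it, $N>d^{25}$.

(b) The window lies in the first $2d^7$ letters of each segment, and hence in the first $2d^7$ $s$-columns. Apply Lemma 2.1(b), with $k_1=M/|s|$ and $k_2=0$, to a later stretch of $s$-columns. The result is a shorter combination on which $g$ is nonzero. Its length is divisible by $M$, and the window has the same offsets from the starts of the segments. This contradicts minimality.

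(a) Fix $I\in H$, and let the window in $I$ begin after letter $y$. Let $(a,b]=I\cap J$ be the atom with $aN\le y<bN$. Put $x=b$ if $y-aN\ge N/(2d^2)$, and $x=a$ otherwise. Every endpoint $z\ne x$ of $I$ or $J$ then satisfies
$$|y-zN|\ge N/(2d^2)>d^{22}.$$

Put $\Lambda=Mt_Is_J\le d^4$. For $0\le h\le d^4$, consider strings of length $N-h\Lambda$ in which the window begins after letter $y-hx\Lambda$. The distance from the start of the window to an endpoint $z$ of $I$ or $J$ decreases by $h|x-z|\Lambda$. This number is a multiple of $t_Is_J$ and is at most $d^8$. So each such distance either is unchanged or remains greater than $d^{21}$. In particular, the new window again occupies consecutive inner $t$-columns.

Write $J=(z_1,z_2]$, and put
$$k_1=(x-z_1)\Lambda/s_J,\qquad k_2=(z_2-x)\Lambda/s_J.$$
In terms of $s$-columns, the change removes $hk_1$ columns before the part of the window in $J$ and $hk_2$ columns after it. The window can run over the right end of $J$ only if $x=z_2$. In that case $k_2=0$, and the overrun stays unchanged within the first $d^7$ $s$-columns. This description holds simultaneously for all blocks of $H$, because similarities preserve $\tau_t$ and $\tau_s$.

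By the distance bounds, we can choose a stretch of $k_1d^4$ $s$-columns before the part of the window in $J$, and a stretch of $k_2d^4$ $s$-columns after it, both disjoint from the whole window. We place the first stretch after the overrun, if there is one. The value of $g$ is a bilinear form in the matrices of these two stretches. Lemma 2.1(b) now gives a counterexample with $h\ge1$, a contradiction. □

**Theorem 4.4** *Let $f$ be $t$-even and $g$ be $s$-even, over any field, both of size at most $d$, where $d\ge4$. If they agree on all strings of length at most $d^{25}\operatorname{lcm}(t)$, then $f=g$.*

*Proof.* The restriction of $f$ to lengths not divisible by $|s|$ has a representation of dimension at most $d^2$, obtained by counting columns modulo $|s|$. It vanishes on strings of fewer than $d^2$ columns, so it vanishes identically. The same holds for $g$ and $|t|$.

Suppose, then, that $f$ and $g$ differ at a length $N>d^{25}\operatorname{lcm}(t)$ divisible by $M$. Let $w$ be the lexicographically least string of length $N$ on which they differ, and put $D=d^4$.

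Every window of $w$ covered by Lemma 4.3 holds a normal string. Otherwise its content is the greatest string of a relation $P$. Then $f-g$ vanishes on the combination obtained by writing $P$ into $w$. It also vanishes on every term of this combination other than $w$, because those terms are smaller. So it would vanish on $w$. The same argument applies to bundles of $s$-blocks.

Let $H$ be a bundle of either kind. The $H$-part of any $4D+1$ consecutive inner columns is normal. By Lemmas 4.2 and 3.2, it has at most $D$ factors of each length. By Lemma 2.2(a), its middle $2D+1$ columns have a period at most $D$. Consecutive middles overlap in $2D$ columns. By Lemma 2.2(b), the $H$-part of all columns except the first $d+D$ and the last $d+D$ has a period at most $D$.

Call these the *core columns*, and call the part of a block lying in them its *core*. As a string of letters, each core has a period at most $d^5$. It omits at most $d^6$ letters at either end of its block. If two blocks meet, their cores share at least $N/d^2-2d^6\ge2d^5$ letters. By Lemma 2.2(b), the union of the cores in each segment has a period at most $d^5$.

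These periods could still have a large common multiple, and we use $H_0$ to control it. The $H_0$-part of the $t$-columns $d+1,\dots,d+2D+2d^5$ is normal. So its middle $2d^5$ columns have a period $\pi\le D$. In a segment with first $t$-block $I$, these columns give a factor of the core of $I$ with length $2d^5t_I$ and period $\pi t_I$. By Lemma 2.2(b), the union of the cores in that segment has period $\pi t_I$. Consequently every core, of either kind, has period
$$q=\pi\operatorname{lcm}(t).$$

Put $\Lambda=qM\le d^6\operatorname{lcm}(t)$, and let $e$ be the largest integer with $N-e\Lambda\ge2d^8$. For $0\le j\le e$, obtain $w_j$ from $w$ by deleting $(e-j)\Lambda(b-a)$ consecutive letters from each atom $(a,b]$, leaving at least $d^6$ letters at both of its ends. Thus $w_e=w$.

Each deleted piece lies in the cores of both blocks containing it, and its length is divisible by $q$. So the effect on a core is the same as deleting that many letters from its beginning. Hence $\operatorname{col}_t(w_j)$ arises from $\operatorname{col}_t(w)$ by deleting the first $(e-j)\Lambda/|t|$ core columns.

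The core columns have period $q$, and $q$ divides $\Lambda/|t|$. Therefore $\operatorname{col}_t(w_j)=xz^jx'$ with $x,z,x'$ independent of $j$. The same holds for $s$. It follows that
$$(f-g)(w_j)=\alpha'Z^j\beta'$$
for a matrix $Z$ of dimension $2d$. For $j<2d$ we have $|w_j|<2d^8+2d\Lambda\le d^{25}\operatorname{lcm}(t)$, so this value is zero. By the Cayley–Hamilton theorem it is zero for $j=e$ as well, a contradiction. □

To obtain an algorithm we use [8, Theorem 3.1]: equality of two read-once oblivious arithmetic branching programs, whose variable orders may differ, can be tested deterministically in polynomial time.

**Theorem 4.5** *Given a $t$-even and an $s$-even grammar of size at most $d$, one can decide in time polynomial in $d$ and $\operatorname{lcm}(t)$ whether every string has equally many derivations in both. If not, one can find a shortest counterexample within the same bound. In particular, this decides equivalence of unambiguous grammars. The polynomial is independent of $t$, $s$ and the orders.*

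*Proof.* By Theorem 4.4 over $\mathbb Q$, only $d^{O(1)}\operatorname{lcm}(t)$ lengths need testing. Fix such a length $N$, and number the letters. Let $f$ count derivations in one of the grammars. The polynomial $\sum_{|w|=N}f(w)\prod_jx_j^{w_j}$, where $w_j$ is the number of the $j$th letter, has a read-once oblivious program of width $O(d^2)$. The program goes through the columns, choosing a column with a nonzero matrix and reading its letters one at a time.

The numbers of derivations are at most $d^{O(N)}$. So it suffices to apply the cited test modulo each of the first $O(N\log d)$ primes. A counterexample of the least failing length is found by fixing letters one by one and repeating the test. □

The running time is polynomial in the input size if one of the grammars has bounded order, since $\operatorname{lcm}(t)\le d^k$. It is also polynomial, with no bound on either order, if the languages are given by complete deterministic automata for their control sets over the universal grammars. Such an automaton has at least $2^{|t|}\ge\operatorname{lcm}(t)$ transitions.

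## 5 Inclusion and Common Primitive Grammars

In this section $t$ and $s$ are fixed ratios of orders $k$ and $l$, and again $M=\operatorname{lcm}(|t|,|s|)$.

Regard $(0,1]$ as a circle. The *rotation* $r_t$ maps each $t$-block increasingly and affinely onto the next, and the last onto the first. It is a homeomorphism of order $k$. We write $\propto$ for proportionality, and put
$$t\otimes u=(t_1u_1,\dots,t_1u_n,\ \dots,\ t_ku_1,\dots,t_ku_n),\qquad [q]_n=(1,q,\dots,q^{n-1}).$$

**Definition** The ratios $t$ and $s$ are *compatible* if, possibly after exchanging them, one of the following holds:

1. $s\propto t\otimes u$ for some ratio $u$;
2. $t\propto u\otimes[q^n]_m$ and $s\propto u\otimes[q^m]_n$ for some ratio $u$, some positive rational $q$, and coprime $m,n\ge2$.

**Lemma 5.1** *If $r_t$ and $r_s$ commute, then $t$ and $s$ are compatible.*

*Proof.* Write $k=em$ and $l=en$ with $m,n$ coprime. A finite group of orientation-preserving homeomorphisms of the circle is cyclic and acts freely. So the group generated by $r_t$ and $r_s$ has order $emn$. The orbit of $0$ contains all cuts and divides the circle into $emn$ arcs. Let $v$ list their lengths.

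The map $r_t$ shifts the arcs by $n$ places and is affine on each $t$-block. Hence $v\propto t\otimes u'$, where $u'$ has $n$ entries. Likewise $v\propto s\otimes u''$, where $u''$ has $m$ entries. If $m=1$ or $n=1$, the first alternative holds.

Otherwise, put $q_j=v_{j+1}/v_j$. When $n\nmid j$, this quotient depends only on $j\bmod n$. When $m\nmid j$, it depends only on $j\bmod m$. Suppose that $n\nmid j$, and choose $0<j'<mn$ with $j'\equiv j\pmod n$ and $j'\equiv1\pmod m$. Then $q_j=q_{j'}=q_1$. The case $m\nmid j$ is symmetric. Thus $q_j=q_1$ whenever $mn\nmid j$, so $v\propto u\otimes[q_1]_{mn}$ for some $u$. Summing consecutive groups of $n$ or $m$ entries gives the second alternative. □

**Lemma 5.2** *If $t$ and $s$ are compatible, there is a ratio $v$ such that every $t$-even or $s$-even language whose string lengths are divisible by $M$ is effectively $v$-even.*

*Proof.* Call a ratio *reduced* if its entries have greatest common divisor 1. Products of reduced ratios under $\otimes$ are reduced. Let $t^\circ,s^\circ$ be the reductions of $t,s$. A $t$-even language is $t^\circ$-even, since a $t$-column is a group of consecutive $t^\circ$-columns. The same holds for $s$.

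There are reduced ratios $u',u''$ with $t^\circ\otimes u'=s^\circ\otimes u''$ and with $|u'|,|u''|$ coprime. In the first alternative, take $u''=(1)$. In the second, take $u'\propto[q]_n$ and $u''\propto[q]_m$. If $q=x/y\ne1$ in lowest terms, their sums are $(x^n-y^n)/(x-y)$ and $(x^m-y^m)/(x-y)$, which are coprime. If $q=1$, the sums are $n$ and $m$.

Let $v$ be the common product. Then $|v|=\operatorname{lcm}(|t^\circ|,|s^\circ|)$, which divides $M$. Reading $\operatorname{col}_v(w)$ amounts to cutting $\operatorname{col}_{t^\circ}(w)$ in the ratio $u'$ and reading the parts in parallel. A finite automaton can simulate the original one in this way by guessing its states at the new cuts and verifying them at the end. The same applies to $s^\circ$. □

We now turn to rotations that do not commute. Derivatives below are taken from the right.

**Lemma 5.3** *If $r_t$ and $r_s$ do not commute, there are $e\ge2$ distinct rational points $p_0,\dots,p_{e-1}$ of the circle and maps $\varphi_j\in\{r_t^{\pm1},r_s^{\pm1}\}$ such that, with $p_e=p_0$,*
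$$\varphi_j(p_j)=p_{j+1}\quad(0\le j<e),\qquad \mu=\prod_j\varphi_j'(p_j)>1.$$

*Proof.* Lift $r_s$ to a map $R$ of the real line whose $l$th power is translation by 1. Its conjugate $R'$ by a lift of $r_t$ has the same $l$th power. Thus neither $R'>R$ nor $R'<R$ can hold everywhere, and the two maps agree somewhere. So $\kappa=r_s^{-1}r_tr_sr_t^{-1}$ has a fixed point, although it is not the identity.

Let $p$ be the left end of a maximal open arc without fixed points. Then $\kappa(p)=p$ and $\kappa'(p)\ne1$. The point $p$ is rational because the affine pieces of $\kappa$ have rational coefficients.

The four steps of $\kappa$ from $p$ form a closed walk whose product of derivatives is not 1. Splitting at repeated points gives such a walk through distinct points. Reversing it if necessary makes the product greater than 1. Its length is at least 2 because neither rotation has a fixed point. □

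Going around this cycle lets a string be compared with itself at two different speeds. That such comparisons lead to undecidability is familiar from extensions of the monadic theory of successor [5].

**Lemma 5.4** *Suppose that $r_t$ and $r_s$ do not commute. Consider $t$-even languages $L_t$ and $s$-even languages $L_s$ whose string lengths are divisible by $M$. It is undecidable whether $L_t\cap L_s=\emptyset$. Moreover, for some such pair, no EMG generates $L_t\cap L_s$.*

*Proof.* Use the cycle of Lemma 5.3, and write $\mu=b/a$ with integers $b>a\ge1$.

Take an alphabet $\Delta$, a map $\delta:(\Delta\cup\{\#\})^2\to\Delta$, and a row $c_0\in\Delta^+$ of length at least $a$. Obtain $c_{j+1}$ by applying $\delta$ to each pair of adjacent symbols of $\#c_j\#$. It is undecidable whether a given symbol occurs in some row. Indeed, the even rows can hold the configurations of a Turing machine and the odd rows its pairs of adjacent cells, with $\#$ read as blank tape.

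Put $\xi=c_0\#c_1\#\cdots$. Let $T$ be the sequential transducer that remembers the previous symbol $x'$, initially $\#$. It writes $\delta(x',x)$ on reading $x\in\Delta$, and $\delta(x',\#)\#$ on reading $\#$. Then $\xi=c_0\#\,T(\xi)$. Let $T$ skip a new padding symbol $\diamond$.

Let $\omega_0$ be $c_0\#$ padded to a length divisible by $b$. Define an infinite string
$$\omega=\omega_0y_1y_2\cdots=x_1x_2\cdots,\qquad |y_i|=b,\quad|x_i|=a,$$
by letting $y_i$ be the padded output of $T$ on $x_i$, with $T$ running continuously. The piece $x_i$ lies within $\omega_0y_1\cdots y_{i-1}$. Inductively, this prefix without its padding is a prefix of $\xi$. Hence $x_i$ contains at most one $\#$, and its output has length at most $a+1\le b$. So $\omega$ is well defined. Since $T$ writes at least one symbol for each symbol of $\xi$ it reads, deleting the padding from $\omega$ gives all of $\xi$.

We encode prefixes of $\omega$ with two letters $0,1\in\Sigma$. Number the symbols of $\Delta\cup\{\#,\diamond,\dashv\}$ from 1, where $\dashv$ is an end marker. Choose integers $\sigma_0,\dots,\sigma_e$, larger than all these numbers, with $\sigma_{j+1}=\varphi_j'(p_j)\sigma_j$. Then $\sigma_e=\mu\sigma_0$. For $0\le j<e$, a *zone of type $j$* encodes a string $z_j\dashv$, with symbol number $\nu$ represented by the *cell* $1^\nu0^{\sigma_j-\nu}$.

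Let $Q$ be the regular set of strings of length divisible by $M$ that consist of one zone of each type, with arbitrary runs of 0 between and around them. The zones must appear in the order of the points $p_j$ in $[0,1)$. A deterministic automaton for $Q$ identifies the zones and cells as it reads.

For each $j$ we define a condition $E_j$. Suppose that $\varphi_j=r_t^{\pm1}$; in the other case use $s$ throughout. Let $I$ and $I'$ be the $t$-blocks immediately to the right of $p_j$ and $p_{j+1}$, so that $t_{I'}/t_I=\sigma_{j+1}/\sigma_j$. The condition requires that zone $j$ lie in $I$, that zone $j+1\bmod e$ lie in $I'$, and that both begin at the start of the same $t$-column. It further requires:

- for $j<e-1$, that $z_j=z_{j+1}$;
- for $j=e-1$, that $z_0=\omega_0y_1'\cdots y_n'$ for some $n$, where $y_i'$ is the output of $T$ on the $i$th piece of length $a$ of $z_{e-1}$, padded to length $b$.

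The strings of $Q$ satisfying $E_j$ form a $t$-even language. An automaton over columns guesses and verifies the states of the automaton for $Q$ at the cuts, and so recognizes the cells. For $j<e-1$, it sees the cells of the two zones at equal rates. For $j=e-1$, it sees $b$ cells of zone 0 for every $a$ cells of zone $e-1$. In both cases the comparison needs only a bounded buffer.

Let $L_t$ consist of the strings of $Q$ satisfying all conditions that use $t$, and define $L_s$ likewise. In a string of $L_t\cap L_s$, all $z_j$ are equal. The last condition then forces them to be a prefix $\omega_0y_1\cdots y_n$ of $\omega$.

Conversely, every such prefix occurs. Take a sufficiently large and sufficiently divisible length $N$, and begin zone $j$ after letter $p_jN$. The zones are disjoint and lie in the required blocks. They begin at the required column boundaries because the $p_j$ are rational and the rotations preserve relative position within a block.

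Adding the regular condition that zone 0 contain the given symbol proves undecidability.

Finally, suppose that an EMG generates $L_t\cap L_s$, without this added condition. Its derivations can be followed by a finite automaton that guesses and verifies the states of the automaton for $Q$ at the boundaries between components. This automaton can record the cells of zone 0 that hold $\#$ and those that hold symbols of $\Delta$. By Parikh's theorem for regular sets, the pairs of these two counts form a semilinear set. This set is infinite, and a pair with first count $j\ge1$ has second count $\Theta(j^2)$. No infinite semilinear set has this property. □

These lemmas give the following classification.

**Theorem 5.5** *For ratios $t$ and $s$, over an alphabet with at least two letters, the following are equivalent.*

1. *The rotations $r_t$ and $r_s$ commute.*
2. *The ratios $t$ and $s$ are compatible.*
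3. *Some unambiguous minimal EMG, of any order, is primitive for all $t$-even and all $s$-even languages whose string lengths are divisible by $M$.*
4. *Inclusion of a $t$-even language in an $s$-even language is decidable.*
5. *Disjointness of a $t$-even language and an $s$-even language is decidable.*

*Proof.* Lemma 5.1 shows that 1 implies 2. Assume 2, and take $v$ from Lemma 5.2. The universal $v$-even grammar gives 3. On lengths divisible by $M$, the problems in 4 and 5 become problems about regular sets of $v$-columns. At any other length, at most one of the two languages has strings. So for inclusion it remains only to test whether the $t$-even language has a string of length not divisible by $|s|$, which is again a question about a regular set.

Now suppose that 1 fails. Lemma 5.4 shows that 5 fails. So does 4, because the complement of $L_s$ among the nonempty strings of length divisible by $|s|$ is effectively $s$-even. If 3 held, unambiguity would make the intersection of the two control sets a regular control set for $L_t\cap L_s$. This intersection would then be generated by an EMG, contrary to Lemma 5.4. □

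**Example** Two ratios of the same order are compatible only if they are proportional. Thus inclusion of a $(1,1)$-even language in a $(1,2)$-even language is undecidable, although equivalence of unambiguous grammars with these ratios is decidable in polynomial time. The ratios $(1,8)$ and $(1,4,16)$ are compatible, with $v=(1,2,4,8,16,32)$. Replacing $(1,8)$ by $(1,7)$ makes inclusion undecidable.

## 6 Application to Learning with Queries

Consider learning with queries [2] when the structural information is uncertain. The teacher holds an unambiguous $s$-even grammar. The learner assumes a ratio $t$, possibly a wrong one, and submits complete deterministic control automata for the universal $t$-even grammar.

**Corollary 6.1** *For all $t$ and $s$, the teacher can answer an equivalence query, with a shortest counterexample when there is one, in time polynomial in the sizes of the target and the query. For fixed $t$ and $s$, there is an algorithm answering subset queries for all such targets if and only if $t$ and $s$ are compatible. The same holds for superset and disjointness queries. If $t$ and $s$ are not compatible, no computable function of the sizes bounds the shortest counterexample to these three kinds of query.*

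*Proof.* The first assertion follows from Theorem 4.5. The next two follow from Theorem 5.5, since compatibility is symmetric and every even grammar can be made unambiguous by determinizing its control automaton. A computable bound would give an algorithm by exhaustive search. □

We note two limits of these results. The factor $\operatorname{lcm}(t)$ enters only in the proof of Theorem 4.4, through the common period of the cores, and we do not know whether it is necessary. Hence we do not claim polynomial time for sparse lists of rules when both $\operatorname{lcm}(t)$ and $\operatorname{lcm}(s)$ are superpolynomial. For ambiguous even grammars, language equivalence is decidable by determinization followed by Theorem 4.5, but it is PSPACE-hard already for $t=s=(1)$, where the grammars are nondeterministic finite automata.
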